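# The Hardness of Random Selection under the Low-Noise LPN Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random selection protects linear functions against Gaussian elimination by keeping $L$ secret functions $f_1,\ldots,f_L:\{0,1\}^n\to\{0,1\}^a$ and answering each input with a randomly chosen one. Krause and Hamann attacked the resulting learning problem $RandomSelect(L,n,a)$ with a linear system in $O(n^L)$ unknowns and conjectured that one cannot do better. We derive lower bounds from Learning Parity with Noise (LPN) with noise rate $k^{-\delta}$ in dimension $k$, where $0<\delta<1$. Our main result covers the long outputs needed for authentication. For $a\le n^{\alpha}$, $\alpha<\delta$, and $L$ up to a small power of $n$, efficient algorithms need $n^{\Omega(\log L)}$ examples even to distinguish them from random strings. If $L$ is constant and $2^a$ is at most a small power of $n$, we obtain $n^{\Omega(L)}$, which proves the conjecture in this range up to a constant factor in the exponent. Under the same assumption, we give a two-round authentication protocol based on random selection in which, for constant $L$, an efficient man-in-the-middle with $q$ sessions succeeds with probability at most $q^2n^{-\Omega(\log L)}$.

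**Keywords:** Lightweight Cryptography, Random Selection, Learning Parity with Noise, Algorithmic Learning, Provable Security

## 1 Introduction

Linear functions over $GF(2)$ are cheap to evaluate, and just as cheap to learn. Designers of lightweight authentication protocols have tried two remedies. The first, going back to Hopper and Blum [13], adds biased noise to the output. The second, used by Cichoń, Klonowski, and Kutyłowski [9] and by Krause and Stegemann [16], keeps $L$ linear functions and applies a randomly selected one. It adds no noise, so an honest prover is never rejected.

The theory of the two remedies has developed very differently. Noise-based protocols rest on the LPN assumption, and some are provably secure against man-in-the-middle attacks [14], [18], [6]. Confidence in random selection rests on the cost of known attacks. Krause and Hamann [15] isolated the underlying problem $RandomSelect(L,n,a)$: learn linear functions $f_1,\ldots,f_L:\{0,1\}^n\to\{0,1\}^a$ from examples $(u,f_l(u))$ with uniform $u$ and a uniform, secret index $l$. Their algorithm, intended for $2^a\ge L$, solves a linear system in $O(n^L)$ unknowns. They conjectured that this effort is necessary, and that the problem also provides a security guarantee for suitable protocols.

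The output length $a$ is central to this question. A blind guess is a valid response with probability up to $L2^{-a}$, so protocols need $2^a$ to be far larger than $L$. The examples then lie, without exception, in a very thin union of subspaces. This is quite unlike LPN, where every string is a possible example.

In this paper, we show that noise-free random selection nevertheless inherits hardness from LPN. Assuming LPN with noise rate $k^{-\delta}$, we prove the following.

- **Long outputs (Theorem 4).** Let $a\le n^\alpha$ for some $\alpha<\delta$, and let $L$ be at most a small power of $n$. Then efficient distinguishers need $n^{\Omega(\log L)}$ examples. For these $a$, the examples are pseudorandom whenever $L$ is polynomially bounded and tends to infinity, however slowly.
- **Small fields (Theorem 5).** For constant $L$ and $2^a\le n^{\delta^2/25}$, they need $n^{\Omega(L)}$ examples. The complexity of distinguishing is thus $n^{\Theta(L)}$, and learning is at least as hard.
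- **Skewed selection (Theorem 6).** Let $L$ be constant and $a=n^{o(1)}$. If the index may be drawn from a suitable non-uniform distribution, they need $n^{1+\delta(L-1)-o(1)}$ examples. As $\delta\to1$, this approaches the upper bound $O(n^L)$, which holds for every selection distribution.
- **Authentication (Theorem 7).** For constant $L$, a two-round variant of the $(n,k,L)^{++}$-protocol of [16] has perfect completeness, and an efficient man-in-the-middle with $q$ concurrent sessions breaks it with probability at most $q^2n^{-\Omega(\log L)}$.

For uniform selection with long outputs, we do not reach the conjectured exponent $\Omega(L)$. All our bounds are asymptotic.

Several lines of work are close to ours. Arora and Ge [4] showed that linearization solves LPN when the noise in a batch of samples obeys a polynomial constraint. Golowich, Moitra, and Rohatgi [12] and Li, Mao, and Zhou [17] reduce LPN to such batch problems under conditions which give every noise pattern positive probability. From [12] we take the idea of shaping the noise by linear combinations of samples and a perturbation argument. Dodis, Kalai, and Lovett [10] introduced learning a subspace among uniform outliers, and Chen, Ishai, Mour, and Rosen [8] related that problem to LPN. Our Lemma 2.1 is a reduction of this kind, and we claim no novelty for it. Chen, De, and Vijayaraghavan [7] showed that mixtures of two subspaces are LPN-hard in the nested case, where the larger subspace supplies the outliers, and easy in the incomparable case. $RandomSelect$ has neither outliers nor nesting, and we know of no published reduction to it from a standard assumption.

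The obstacle to such a reduction is the following. With long outputs, almost every example lies on the graph of exactly one $f_l$. When an LPN error pushes a simulated example off this graph, the example must land on exactly one other graph. The error can point in any of $a$ independent directions, but only $L$ graphs are available to catch it.

We get around this by using LPN twice. Section 2 passes to a form of the problem in which linear structure can be masked. In section 3, a first use of LPN replaces a uniform coefficient matrix by a masked matrix of small rank. After this step, errors point in only a few directions, however large $a$ is, and a second use of LPN can simulate them. Section 4 carries this out for long outputs, section 5 treats small fields and skewed selection, and section 6 presents the protocol. Section 7 discusses what remains open.

## 2 The Approach

We write $\mathbb F=GF(2)$, $[L]=\{1,\ldots,L\}$, and $|e|$ for the Hamming weight. Logarithms are binary. All dimensions and numbers of examples are polynomially bounded in $n$, and all statements are for sufficiently large $n$. *Efficient* means computable by probabilistic circuits of polynomial size. We suppress the rounding of dimensions and the exponentially small errors of finite-precision sampling.

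**Definition 1.** *For $0<\delta<1$, the assumption $LPN(\delta)$ states the following. Let $s\in_U\mathbb F^k$ be secret. No efficient algorithm distinguishes, with non-negligible advantage, polynomially many samples $(u,\langle u,s\rangle+e)$ from uniform strings, where $u\in_U\mathbb F^k$ and $\Pr[e=1]=k^{-\delta}$.*

This is the usual low-noise assumption; see [2] for the regime $\delta=1/2$. It becomes stronger as $\delta$ grows.

A *source* draws a secret once and then outputs independent examples. We call it *$\Delta$-pseudorandom* if every efficient algorithm distinguishes $m$ examples from uniform strings with advantage at most $m\Delta+\mathrm{negl}(n)$. Constant advantage then requires $\Omega(1/\Delta)$ examples, or superpolynomial time.

**Definition 2.** *Let $\mu$ be a distribution on $\mathbb F^r$. The masked source of $\mu$ has a secret $S\in_U\mathbb F^{r\times N}$ and outputs $(p,Sp+y)$, where $p\in_U\mathbb F^N$ and $y\sim\mu$. We call $\mu$ $(N,\Delta)$-hidden if this source is $\Delta$-pseudorandom.*

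Two properties will be used repeatedly.

(P1) An $(N,\Delta)$-hidden distribution is $(N',\Delta)$-hidden for all $N'\ge N$. Indeed, one can append uniform coordinates to $p$ and add their image under a uniform matrix.

(P2) Let $2^{r-N}$ be negligible, and let $B:\mathbb F^N\to\mathbb F^r$ be any random linear map which is surjective except with negligible probability. If the source $(p,Bp+y)$ is $\Delta$-pseudorandom, then $\mu$ is $(N,\Delta)$-hidden. To see this, replace every $p$ by $Gp$ for one uniform invertible $G$. For surjective $B$, the new secret $BG^{-1}$ is a uniform surjection, and a uniform matrix is surjective except with probability $2^{r-N}$.

For a distribution $\omega$ on $[L]$, we define $\mu_\omega$ on $(\mathbb F^a)^L$ as follows: draw an index $l\sim\omega$, set $y_l=0$, and choose the other blocks independently and uniformly. For uniform $\omega$, we write $\mu_{L,a}$. The secret functions of $RandomSelect$ are always independent and uniform.

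**Theorem 1** *Let $aL\le n/2$. If $\mu_\omega$ is $(n/2,\Delta)$-hidden, then the examples $(u,f_l(u))$ with $l\sim\omega$ are $\Delta$-pseudorandom.*

**Proof:** By (P1), we may take $N=n-aL$. Given a masked example $(p,b_1,\ldots,b_L)$ with $b_i=S_ip+y_i$, choose $w\in_U\mathbb F^a$ and output $(u,w)$, where
$$u=(p,u_1,\ldots,u_L)=(p,b_1+w,\ldots,b_L+w).$$
Put $f_i(u)=S_ip+u_i$, which equals $y_i+w$. Conditioned on the index $l$, the vector $(y_i+w)_{i\in[L]}$ is uniform and its $l$-th block is $w$. Hence $u$ is uniform and $w=f_l(u)$. If the input is a uniform string, so is $(u,w)$.

The map $(f_1,\ldots,f_L)$ is surjective. As in (P2), a random change of basis in $u$ makes it uniform up to statistical distance $2^{aL-n}$. □

**Corollary 1** *Suppose that the examples of $RandomSelect(L,n,a)$ are $\Delta$-pseudorandom, and consider efficient algorithms which see $m$ of them.*

*a) The probability of outputting one of $f_1,\ldots,f_L$ is at most $2L(m+1)\Delta+\mathrm{negl}(n)$.*

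*b) The probability of predicting one of $f_1(u),\ldots,f_L(u)$ for a fresh uniform $u$ is at most $L((m+1)\Delta+2^{-a})+\mathrm{negl}(n)$.*

**Proof:** Take one more example $(u,w)$ and accept if the algorithm's prediction for $u$ equals $w$. On uniform strings, this happens with probability $2^{-a}$. Let $\phi$ be the success probability. In b), real examples are accepted with probability at least $\phi/L$. In a), any two linear functions agree with probability at least $2^{-a}$, so real examples are accepted with probability at least $2^{-a}+\phi(1-2^{-a})/L$. □

For comparison, we recall the linearization bound of [4] and [15] in its distinguishing form. Let $w^1$ and $f_l^1$ denote first output bits. The polynomial $\prod_l(w^1+f_l^1(u))$ has degree at most $L$, equals 1 at $(u,w^1)=(0,1)$, and vanishes on all examples. On the other hand, a nonzero polynomial function of degree at most $L$ is nonzero at a uniform point with probability at least $2^{-L}$. By a union bound, with high probability no such function vanishes on $2^L\big(n+\sum_{i\le L}\binom{n+1}{i}\big)$ uniform points. So for constant $L$, Gaussian elimination distinguishes with $O(n^L)$ examples, for every $a$ and $\omega$.

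It remains to show that $\mu_{L,a}$ is hidden. We proceed as follows.

(1) Attach to each $y\sim\mu_{L,a}$ a subspace $D$ of small dimension.

(2) Reveal $D$ and the coset $y+D$, and show that the remaining uncertainty about $y$ can be imitated by LPN noise.

(3) Conclude that $\mu_{L,a}$ is hidden.

Section 3 justifies step (3) and gives a criterion for step (2). The choice in step (1) depends on the output length.

## 3 On Using LPN Twice

Throughout this section, $e$ denotes a vector of independent bits, each equal to 1 with probability $\eta$.

**Definition 3.** *A scheme for a distribution $\mu$ on $\mathbb F^r$ consists of*

- *an efficiently samplable pair $(y,D_0)$, where $y\sim\mu$ and $D_0$ is a subspace of $\mathbb F^r$,*
- *a spanning set $\mathcal G\subseteq\mathbb F^r$ of polynomial size, and a rate $\epsilon\in(0,1)$.*

*Let $I$ contain each element of $\mathcal G$ independently with probability $\epsilon$, independently of $(y,D_0)$, and put $D=D_0+\mathrm{span}(I)$. The scheme is $(\eta,\Delta)$-simulatable if one can efficiently sample a vector $z\in\mathbb F^r$ and a matrix $M$ with $r$ rows such that, for independent $e$, the pair $(z+Me,\ \mathrm{im}\,M)$ has statistical distance at most $\Delta$ from $(y,D)$.*

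The designer of the scheme chooses $D_0$. The extra directions $I$ are the price of the first use of LPN.

**Theorem 2** *Assume $LPN(\delta)$. Let $k,k'\ge n^{\Omega(1)}$, $\eta=k^{-\delta}$, and $\epsilon\ge2(k+1)k'^{-\delta}$. If $\mu$ has an $(\eta,\Delta)$-simulatable scheme of rate $\epsilon$, then $\mu$ is $\big((k+1)k'+rk,\ 2\Delta\big)$-hidden.*

**Proof:** Let $\theta_\epsilon$ be the distribution on $\mathbb F^\kappa$ which is uniform with probability $\epsilon$ and zero otherwise.

**Lemma 2.1** *Assume $LPN(\delta)$, and let $k'\ge n^{\Omega(1)}$ and $2\kappa k'^{-\delta}\le\epsilon<1$. Then $\theta_\epsilon$ is $(\kappa k',0)$-hidden. The same holds for the $(r\times\kappa)$-matrix $E=\sum_{g\in\mathcal G}gz_g^{\top}$ with independent $z_g\sim\theta_\epsilon$.*

**Proof of Lemma 2.1:** Collect $\kappa$ LPN samples of dimension $k'$ as $(P,Ps'+e')$, and multiply both parts by a fresh uniform invertible $(\kappa\times\kappa)$-matrix $G$. Then $GP$ is uniform and independent of $Ge'$. The vector $Ge'$ is nonzero with probability at most $\kappa k'^{-\delta}$, and in that case it is a uniform nonzero vector. So $Ge'\sim\theta_{\epsilon_1}$ for some $\epsilon_1\le\epsilon$. Adding an independent sample of $\theta_{\epsilon_2}$, where $(1-\epsilon_1)(1-\epsilon_2)=1-\epsilon$, gives $\theta_\epsilon$.

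These operations preserve uniform strings, and $P\mapsto Ps'$ is surjective for $s'\ne0$. The first claim now follows from (P2).

A hybrid argument over $g\in\mathcal G$ shows that $(p,(S_gp+z_g)_g)$, with independent secrets $S_g$, is $0$-pseudorandom. Apply the linear map $(z_g)_g\mapsto\sum_g gz_g^\top$ to the second part. As this map is surjective, it sends uniform secrets to a uniform secret and uniform strings to uniform strings. □

Put $N_0=(k+1)k'$. The secrets below are $s\in\mathbb F^k$, $S_0\in\mathbb F^{r\times N_0}$, and a linear map $S_1:\mathbb F^{N_0}\to\mathbb F^{r\times k}$, all uniform. Each example uses a fresh $p\in_U\mathbb F^{N_0}$ and a fresh sample of the scheme. We pass through six sources.

*Source 0* outputs $(p,\,B,\,Bs+S_0p+y)$ with $B\in_U\mathbb F^{r\times k}$. The map $(p,B)\mapsto Bs+S_0p$ is linear, and surjective for $s\neq0$. By (P2), it suffices to show that this source is $2\Delta$-pseudorandom.

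*Source 1* takes $B=A+S_1(p)$ instead, where the columns of $A$ are independent and uniform in $D$. We can write $A=A_0+E$, where the columns of $A_0$ are uniform in $D_0$ and $E$ is as in Lemma 2.1 with $\kappa=k$. Given $(p,C)$, where $C$ is either uniform or $S_1(p)+E$, a reduction chooses $s,S_0,y,D_0,A_0$ itself and sets $B=A_0+C$. This produces source 0 or source 1, respectively, so the two are indistinguishable.

Now $Bs+S_0p+y=(As+y)+\big(S_0p+S_1(p)s\big)$. The last bracket is a uniform linear function of $p$, independent of $(s,S_1)$. Hence source 1 outputs
$$\big(p,\ [\,A\mid As+y\,]+S(p)\big),\tag{1}$$
where $S:\mathbb F^{N_0}\to\mathbb F^{r\times(k+1)}$ is a uniform linear map *independent of $s$*.

*Source 2* replaces $[A\mid As+y]$ in (1) by $[MU\mid M(Us+e)+z]$, where $(z,M)$ comes from Definition 3 and $U$ is a uniform matrix with $k$ columns. The columns of $MU$ are independent and uniform in $\mathrm{im}\,M$. Thus both matrices arise by the same random procedure, one from $(y,D)$ and the other from $(z+Me,\mathrm{im}\,M)$. For $m$ examples, the statistical distance is at most $m\Delta$.

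*Source 3* uses $[MU\mid Mv+z]$ with a uniform vector $v$. It is indistinguishable from source 2 by $LPN(\delta)$ in dimension $k$, because the reduction can choose $S$ itself.

*Source 4* uses $[A\mid y+b]$ with $b\in_UD$. Substituting $v+e$ for $v$ does not change source 3, and shows that its last column is $z+Me$ plus a uniform element of $\mathrm{im}\,M$. The distance is therefore again at most $m\Delta$.

*Source 5* is uniform. We have $[A\mid y+b]=[A_0\mid y+b_0]+E'$, where $b_0\in_UD_0$ and $E'$ is independent and as in Lemma 2.1 with $\kappa=k+1$. By that lemma, sources 4 and 5 are indistinguishable.

The total advantage is at most $2m\Delta+\mathrm{negl}(n)$. □

To show that a scheme is simulatable, we must imitate a distribution $\pi$ which excludes some patterns altogether. It suffices that each permitted pattern is the center of a linearly distorted Hamming ball of sufficiently likely patterns.

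**Theorem 3** *Let $\pi$ be a distribution on $\mathbb F^d$ with support $X$, let $t\ge1$, and let $d\eta\le1/4$. Suppose that for each $x\in X$ there is an invertible matrix $M_x$ with*
$$\pi(x+M_xh)\ \ge\ 2^{d+2}\,\eta^{|h|}\,\pi(x)\qquad\text{for all } h\in\mathbb F^d,\ 0<|h|<t.\tag{2}$$
*Then there is a distribution $\nu$ on $X$ such that, for $x\sim\nu$, the vector $x+M_xe$ has statistical distance at most $(d\eta)^t$ from $\pi$. It can be computed from $\pi$ and the $M_x$ by solving a linear system in $|X|$ unknowns.*

**Proof:** Let $\tilde e=e$ if $|e|<t$, and $\tilde e=0$ otherwise. By (2), the step $x\mapsto x+M_x\tilde e$ stays in $X$. Write its transition matrix as $\mathrm{Id}+Q$, and let $|Q|$ be the entrywise absolute value of $Q$.

The diagonal entries of $|Q|$ are at most $d\eta\le1/4$. For $x\ne x'$, at most one $h$ leads from $x$ to $x'$, so (2) gives $\pi(x)Q(x,x')\le2^{-d-2}\pi(x')$. Summing over $x$ yields $\pi|Q|\le\pi/2$ entrywise. Consequently, the series
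$$\nu=\sum_{i\ge0}\pi(-Q)^i$$
converges, and $\nu\ge\pi-\sum_{i\ge1}2^{-i}\pi=0$. We have $\nu(\mathrm{Id}+Q)=\pi$. As $\mathrm{Id}+Q$ is stochastic, $\nu$ has total mass 1. The bound on $\pi|Q|$ also shows that $Q$ has spectral radius at most $1/2$, so $\nu$ is the only solution of this system. Finally, $\Pr[e\ne\tilde e]\le\binom dt\eta^t\le(d\eta)^t$. □

## 4 On Long Outputs

We can now prove our main result.

**Theorem 4** *Assume $LPN(\delta)$. Fix $0\le\alpha<\delta$ and put $\gamma=\delta(\delta-\alpha)/25$. If $a\le n^\alpha$ and $2\le L\le n^\gamma$, then $\mu_{L,a}$ is $(n/2,\Delta)$-hidden for*
$$\Delta=n^{-(\gamma/2)\log L}.$$
*In particular, the examples of $RandomSelect(L,n,a)$ are $\Delta$-pseudorandom.*

**Proof:** Put $r=aL$, $\sigma=(\delta-\alpha)/5$, and
$$k=n^\sigma,\qquad k'=n^{1-2\sigma},\qquad \eta=k^{-\delta}=n^{-5\gamma},\qquad \epsilon=2(k+1)k'^{-\delta}.\tag{3}$$
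Since $\gamma\le\sigma/5$, we have $(k+1)k'+rk=o(n)$ and $r\epsilon=O(n^{\alpha+\gamma+3\sigma-\delta})=O(n^{-5\gamma})$. Further, put
$$\rho=\lfloor\log L\rfloor,\qquad t=\lfloor\rho/8\rfloor+1.$$

*The scheme.* Choose a uniform subset $T\subseteq[L]$ of size $2^\rho$, and fix a bijection $l\mapsto\lambda_l$ from $T$ to $\mathbb F^\rho$. Choose $c\in_U\mathbb F^\rho$ and independent matrices $R_l\in_U\mathbb F^{a\times\rho}$ for $l\in T$. Set
$$y_l=R_l(c+\lambda_l)\ \text{ for } l\in T,\qquad y_l\in_U\mathbb F^a\ \text{ for } l\notin T.$$
Exactly one $l\in T$ has $\lambda_l=c$. This index is uniform in $[L]$ and its block is zero. Given $T$ and $c$, all other blocks are independent and uniform. Hence $y\sim\mu_{L,a}$.

Write $y=Rc+z_0$. Here $R\in\mathbb F^{r\times\rho}$ stacks the $R_l$, with zero blocks for $l\notin T$, and $z_0$ stacks the vectors $R_l\lambda_l$ for $l\in T$ and $y_l$ for $l\notin T$. Let $D_0=\mathrm{im}\,R$, and let $\mathcal G$ be the standard basis of $\mathbb F^r$. We regard $I$ as a set of $j$ row indices.

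*The remaining uncertainty.* Obtain $\bar R$ and $\bar z$ from $R$ and $z_0$ by setting the rows in $I$ to zero. Let $P$ be $\bar R$ followed by the $j$ unit columns indexed by $I$, and let $g\in\mathbb F^j$ list the coordinates of $y$ in $I$. Then
$$y=\bar z+P\binom cg,\qquad D=\mathrm{im}\,P.$$
Condition on $(T,I,\bar R,\bar z)$. These data are independent of $c$ and of the rows of $R$ and $z_0$ in $I$. The conditional distribution $\pi$ of $(c,g)$ on $\mathbb F^d$, $d=\rho+j$, is therefore the following:

- $c$ is uniform;
- given $c$, the bits $g_i$ are independent;
- $g_i=0$ if its row belongs to the block $l\in T$ with $\lambda_l=c$, and $g_i$ is uniform otherwise.

Note that $a$ no longer appears. Every point in the support $X$ has probability at least $2^{-d}$. A point outside $X$ has, for some $i$, a prescribed value of $c$ and $g_i=1$. So there are at most $j2^{j-1}$ such points.

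**Lemma 4.1** *Let $j<t$ and $x\in X$. With probability at least $1/2$, a uniform invertible matrix $M_x$ satisfies $x+M_xh\in X$ for all $|h|<t$.*

**Proof of Lemma 4.1:** If $j=0$, then $X=\mathbb F^d$. Otherwise $\rho\ge8$, $j\le\rho/8$, and $d\le9\rho/8$. For $h\ne0$, the point $x+M_xh$ is uniform in $\mathbb F^d\setminus\{x\}$. It lies outside $X$ with probability at most
$$\frac{j2^{j-1}}{2^d-1}\le j2^{-\rho}\le2^{-7\rho/8}.$$
The number of $h$ with $|h|\le\rho/8$ is at most
$$\sum_{h\in\mathbb F^d}8^{\rho/8-|h|}=8^{\rho/8}(9/8)^d\le2^{0.6\rho}.$$
The union bound gives $2^{-0.275\rho}\le1/2$. □

*The simulation.* Let $j<t$. Then $2^d\le L^2$, so $2^{2d+2}\eta\le4n^{-\gamma}\le1$. As $\pi\ge2^{-d}$ on $X$, the matrices of Lemma 4.1 satisfy (2). They can be found by random trials, and both they and the distribution $\nu$ of Theorem 3 can be computed in time polynomial in $n$ and $2^d$.

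The simulator samples $(T,I,\bar R,\bar z)$. If $j\ge t$, which has probability at most $(r\epsilon)^t$, it outputs anything. Otherwise it draws $x\sim\nu$ and outputs
$$z=\bar z+Px,\qquad M=PM_x.$$
Then $\mathrm{im}\,M=D$ and $z+Me=\bar z+P(x+M_xe)$. By Theorem 3, the scheme is $(\eta,\Delta')$-simulatable with
$$\Delta'=(r\epsilon)^t+(2\rho\eta)^t\le\tfrac12n^{-4\gamma t}.$$
Since $t\ge(\rho+1)/8\ge(\log L)/8$, we have $2\Delta'\le\Delta$. Theorem 2 and (P1) give the first claim, and Theorem 1 gives the second. □

**Corollary 2** *Assume $LPN(\delta)$, and let $a\le n^\alpha$ for a constant $\alpha<\delta$. If $L$ is polynomially bounded and tends to infinity with $n$, then any polynomial number of examples of $RandomSelect(L,n,a)$ is computationally indistinguishable from uniform.*

**Proof:** For $L\le n^\gamma$, the quantity $\Delta$ in Theorem 4 is negligible. For larger $L$, split the functions into groups whose sizes lie between $n^\gamma/3$ and $n^\gamma$. Replace the examples of one group after another by uniform strings. In each step, the reduction generates the examples of the other groups itself. □

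## 5 On Small Fields and Skewed Selection

The algorithm of [15] works over the field $GF(2^a)$, and the experiments reported there suggest that a field slightly larger than $L$ suffices. In small fields, an example lies on several graphs at once with noticeable probability. This gives the simulator more freedom, and the exponent becomes linear.

**Theorem 5** *There is an absolute constant $\beta>0$ with the following property. Assume $LPN(\delta)$ and put $\gamma=\delta^2/25$. For every constant $L\ge2$ and every $a$ with $2^a\le n^\gamma$, the examples of $RandomSelect(L,n,a)$ are $n^{-4\beta\gamma L}$-pseudorandom.*

**Proof:** See appendix A.

By Corollary 1, learning even one of the functions then takes time $n^{\Omega(L)}$. This is the conjecture of [15] for these fields, up to the constant factor in the exponent.

A protocol designer is also free to choose the selection distribution. With this freedom, the exponent of the algebraic attack can be approached for long outputs as well.

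**Theorem 6** *Assume $LPN(\delta)$. Let $a\le n^\alpha$ for a constant $\alpha<1$, let $aL\le n/2$, and let $2a\,(n/2a)^{-\delta}\le\epsilon<1$. Define*
$$\omega(l)=(1-\epsilon)\epsilon^{l-1}\ \text{ for } l<L,\qquad \omega(L)=\epsilon^{L-1}.$$
*Then $\mu_\omega$ is $(n/2,\ 4\epsilon^{L-1}/n)$-hidden.*

**Proof:** See appendix A.

For constant $L$, $a=n^{o(1)}$, and the smallest admissible $\epsilon$, Theorem 1 now gives a lower bound of $n^{1+\delta(L-1)-o(1)}$ examples. So if $LPN(\delta)$ holds for all $\delta<1$, the best exponent of pseudorandomness that selection distributions can approach at these output lengths is exactly $L$.

## 6 On Security against Man-in-the-Middle Attacks

Corollary 1 b) bounds passive attacks on the basic protocol, in which Bob answers the challenge $u$ by $f_l(u)$. To resist active attacks, we follow the $(n,k,L)^{++}$-protocol of [16] and apply a public nonlinear function before the selected linear map. Our function differs from the one in [16], and our theorem does not cover the original protocol.

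Let $a$ be even and identify $\mathbb F^a$ with $GF(2^a)$. Alice and Bob share independent uniform invertible linear maps $F_1,\ldots,F_L$ of $\mathbb F^n$.

(1) Alice sends a challenge $v\in_U\mathbb F^{a/2}$.

(2) Bob draws $\xi\in_U\mathbb F^{a/2}$, $u\in_UGF(2^a)\setminus\{0\}$, a padding $u''\in_U\mathbb F^{n-2a}$, and $l\sim\omega$. With $\tau=(v,\xi)\in GF(2^a)$, he responds
$$w=F_l(u,\ \tau u,\ u'').$$

(3) Alice accepts if, for some $l$, the triple $(u,u',u'')=F_l^{-1}(w)$ has $u\ne0$ and the first half of $u'/u$ equals $v$.

An honest response is always accepted. The adversary may run $q$ sessions with Alice and $q$ sessions with Bob concurrently, alter all messages, and observe Alice's decisions. It wins if Alice accepts a pair $(v,w)$ which Bob has not produced before.

**Theorem 7** *Let $a=O(\log n)$ and $aL\le n/4$, and let $\mu_\omega$ be $(n/2,\Delta)$-hidden. Then every efficient adversary wins with probability at most*
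$$q^2\big(2^{a/2}\Delta+4L\,2^{-a/2}\big)+\mathrm{negl}(n).$$

**Proof:** See appendix B.

Assume $LPN(\delta)$, let $L\ge2$ be constant, and choose $2^a$ within a constant factor of $1/\Delta$. By Theorem 4, the winning probability under uniform selection is at most $q^2n^{-\Omega(\log L)}$. With the skewed selection of Theorem 6, it is at most $q^2n^{-\Omega(L)}$. The constants in the exponents depend only on $\delta$.

## 7 Discussion

Under low-noise LPN, the security of random selection grows without bound in $L$, for output lengths well beyond those needed for authentication. Moreover, it suffices for a protocol that withstands man-in-the-middle attacks. The constants in our exponents are small, however, and the reductions say nothing about concrete choices such as $n=128$ and $L=8$.

The main open problem is to close the gap between $n^{\Omega(\log L)}$ and $O(n^L)$ for uniform selection when $2^a$ exceeds a small power of $n$. This range includes the field size of order $nL^4$ for which the reconstruction step of [15] is analyzed. The logarithm in Theorem 4 arises because the selected index is encoded in $\log L$ bits. A better bound by our method would need a scheme in which about $L$ independent errors can occur while the example stays on exactly one graph. Outputs of length comparable to $n$ are not covered at all.

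Theorem 2 applies to arbitrary distributions $\mu$. It replaces a statistical requirement on the coefficient matrix by a computational one, a theme which also appears in recent work on code smoothing [1]. It would be interesting to know whether every fixed distribution whose support satisfies no polynomial equation of low degree can be shown to be hidden in this way.

## A The Proofs of Theorems 5 and 6

### A.1 The Proof of Theorem 5

We need the existence of low-density parity-check codes with linear distance.

**Lemma 5.1** (Gallager [11]) *There are $\beta_0>0$ and $d_0$ such that for all $d\ge d_0$ there is a binary matrix $H$ with $d$ columns, at most $2d/3$ rows, at most three ones per column, and $Hh\ne0$ whenever $0<|h|<\beta_0d$.*

Gallager's $(3,6)$-regular codes give this for lengths divisible by 6. For other lengths, delete up to five columns. □

Put $\beta=\min\{\beta_0,1/8,1/d_0\}$ and $t=\lceil\beta L\rceil$. We use the parameters (3) with $\sigma=\delta/5$.

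*The scheme.* Draw $y\sim\mu_{L,a}$ and let $Z(y)=\{l\mid y_l=0\}$. Set $v_l=y_l$ for $l\notin Z(y)$, and choose $v_l$ as a uniform nonzero vector of $\mathbb F^a$ for $l\in Z(y)$. The $v_l$ are then independent uniform nonzero vectors, independent of $Z(y)$. For $Z\subseteq[L]$,
$$\Pr[Z(y)=Z]=\frac{|Z|}{L}\,2^{-a(L-1)}\,(2^a-1)^{L-|Z|}.\tag{4}$$
Let $D_0=\prod_l\mathrm{span}(v_l)$, and let $\mathcal G$ consist of all nonzero vectors supported in a single block. Then $|\mathcal G|\epsilon\le L2^a\epsilon=O(n^{-5\gamma})$.

*The remaining uncertainty.* We have $D=\prod_lD_l$ with $v_l\in D_l\subseteq\mathbb F^a$. The pairs $(v_l,D_l)$ are independent of each other and of $Z(y)$, and the distribution of each is invariant under $GL_a(\mathbb F)$. Hence, given $D$, each $v_l$ is uniform in $D_l\setminus\{0\}$.

Put $d_l=\dim D_l$ and $d=\sum_ld_l$, and choose a basis of each $D_l$. Given $D$, the coordinate vector of $y$ has the distribution
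$$\pi(x)=\Pr[Z(y)=Z(x)]\prod_{l\notin Z(x)}(2^{d_l}-1)^{-1}$$
on $\prod_l\mathbb F^{d_l}$. Its support $X$ consists of the vectors with at least one zero block. By (4), all $x,x'\in X$ satisfy
$$\pi(x')\ \ge\ L^{-1}2^{-d}\,(2^a-1)^{|Z(x)|-|Z(x')|}\,\pi(x).\tag{5}$$

**Lemma 5.2** *Let $d<L+t$. For every $x\in X$, there is an invertible matrix $M_x$ such that*
$$1\le|Z(x+M_xh)|\le|Z(x)|+4|h|\qquad\text{for all } 0<|h|<t.$$

**Proof of Lemma 5.2:** If $|Z(x)|\ge t$, take the identity, since $h$ changes at most $|h|<t$ blocks. This covers the case $t=1$, so we may assume $|Z(x)|<t$ and $d\ge L\ge d_0$.

Call a block *plain* if $d_l=1$ and $x_l=1$. Fewer than $t$ blocks are zero, and fewer than $t$ have $d_l>1$. So the number of plain blocks is at least
$$L-2(t-1)\ge3L/4\ge2d/3.$$
Take $H$ from Lemma 5.1 and delete redundant rows, which does not change its kernel. Complete it to an invertible matrix by adding distinct unit rows. Then permute the rows so that those of $H$ occupy plain coordinates, and call the result $M_x$.

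If $0<|h|<t$, then $|h|<\beta L\le\beta_0d$, so $Hh\ne0$. Hence some plain block of $x+M_xh$ is zero. Each column of $M_x$ has at most four ones, so at most $4|h|$ blocks change. □

*The simulation.* Let $d<L+t$. By (5) and Lemma 5.2,
$$\pi(x+M_xh)\ge L^{-1}2^{-d}\,2^{-4a|h|}\,\pi(x)\qquad\text{for all } 0<|h|<t.$$
As $2^{4a}\eta\le n^{-\gamma}$, while $L$ and $d$ are bounded, condition (2) holds.

The simulator samples $D$. The event $d\ge L+t$ implies $|I|\ge t$ and has probability at most $(|\mathcal G|\epsilon)^t$. Outside this event, the simulator draws $x\sim\nu$ as in Theorem 3 and outputs $z=Px$ and $M=PM_x$, where the columns of $P$ form the chosen basis of $D$. The scheme is thus $(\eta,\Delta')$-simulatable with
$$\Delta'=(|\mathcal G|\epsilon)^t+(2L\eta)^t\le\tfrac12n^{-4\gamma t}.$$
Since $t\ge\beta L$, Theorems 2 and 1 complete the proof. □

### A.2 The Proof of Theorem 6

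A masked example with index $l$ consists of a uniform $p\in\mathbb F^{n/2}$, the value $S_lp$ in block $l$, and independent uniform values in all other blocks. In particular, it depends on no secret other than $S_l$. Let $H_l$ be the source in which all examples with index at least $l$ are replaced by uniform strings. Then $H_{L+1}$ is the masked source and $H_1$ is uniform.

By Markov's inequality, more than $n/4$ out of $m$ examples have index $L$ with probability at most $4m\epsilon^{L-1}/n$. If there are at most $n/4$, their vectors $p$ are linearly independent except with probability $2^{-n/4}$. The values $S_Lp$ are then independent and uniform. This bounds the statistical distance between $H_{L+1}$ and $H_L$.

Now let $l<L$. In $H_{l+1}$, an example with index at least $l$ has index exactly $l$ with conditional probability $1-\epsilon$, and is uniform otherwise. Equivalently, its block $l$ is $S_lp+z$ with $z\sim\theta_\epsilon$, and its other blocks are uniform. By Lemma 2.1 with $\kappa=a$ and $k'=n/2a$, such examples are indistinguishable from uniform strings. The reduction generates the examples with smaller indices from its own secrets $S_1,\ldots,S_{l-1}$. Hence $H_{l+1}$ and $H_l$ are indistinguishable. □

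## B On Simulating a Man-in-the-Middle Attack: The Proof of Theorem 7

The proof uses the all-but-one technique of [5], which was applied to LPN-based authentication in [14]. The simulator knows enough of the key to recognize forgeries for one value $\tau^*$. For all other values, it adds known offsets to masked examples, in the manner of [3].

*Simplifying the game.* First, let Alice accept exactly those pairs which Bob has produced before, and let the adversary win if it ever submits a new pair which the real Alice would accept. This does not change the winning probability. Next, let Bob draw $u$ from all of $GF(2^a)$, and let the adversary lose if two of Bob's sessions use the same $\xi$. These changes cost at most $q2^{-a}+q^22^{-a/2}$.

*Guessing the forgery.* Choose in advance a uniform session $i^*$ of Alice, its challenge $v^*$, and $\xi^*\in_U\mathbb F^{a/2}$. Put $\tau^*=(v^*,\xi^*)$. Let $u_l(w)$ and $u'_l(w)$ be the first two components of $F_l^{-1}(w)$, and define
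$$\chi_l(w)=u_l'(w)+\tau^*u_l(w).$$
We stop the game when session $i^*$ receives its response $w^*$, or when a value $\xi$ repeats. Until then, Bob has produced at most one response $w^\circ$ with $\tau=\tau^*$. Let $\mathcal E$ be the event that $w^*$ is received, that it differs from $0$ and from $w^\circ$, and that $\chi_l(w^*)=0$ for some $l$. The adversary's view does not depend on $(i^*,\xi^*)$, so
$$\Pr[\text{win in the simplified game}]\le q\,2^{a/2}\Pr[\mathcal E].\tag{6}$$

*Representing the key.* Given $l$, $\tau$, and $u$, Bob's response is uniform subject to
$$u_l(w)=u,\qquad \chi_l(w)=(\tau+\tau^*)u.$$
So only the maps $(u_l,\chi_l)$ matter. They are independent uniform surjections. Up to statistical distance $2^{2aL-n}$, they jointly form a uniform surjection onto $\mathbb F^{2aL}$.

We may therefore generate them as follows. Put $N=n-2aL\ge n/2$, and choose a uniform invertible $G\in\mathbb F^{n\times n}$ and uniform $S_l\in\mathbb F^{a\times N}$. For $w=G(p,x,b)$ with $p\in\mathbb F^N$ and $x,b\in GF(2^a)^L$, set
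$$\chi_l(w)=x_l,\qquad u_l(w)=b_l+S_lp.$$

*The distinguisher.* It receives $q$ strings which are either masked examples of $\mu_\omega$ with secret $(S_l)_l$, or uniform. It chooses $G$ itself and simulates Bob.

- If $\tau\ne\tau^*$, it takes the next string $(p,b')$, draws $x$ uniformly, sets $b_i=b'_i+x_i/(\tau+\tau^*)$ for all $i\in[L]$, and responds with $G(p,x,b)$. For a masked example with index $l$, this gives $u_l(w)=x_l/(\tau+\tau^*)$ with $x_l$ uniform. The vector $p$ and all $x_i,b_i$ with $i\ne l$ are independent and uniform. This is exactly Bob's distribution.
- If $\tau=\tau^*$, Bob's response is uniform subject only to $\chi_l(w)=0$. The distinguisher draws $x\sim\mu_\omega$ and uniform $p,b$, and responds with $w^\circ=G(p,x,b)$.

It accepts if $\mathcal E$ occurs, which it can test knowing only $G$. On masked examples, it accepts with probability $\Pr[\mathcal E]$, up to a negligible error.

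On uniform strings, all responses with $\tau\ne\tau^*$ are uniform and independent of $G$. Condition on the adversary's view and on $G^{-1}w^\circ$, if $w^\circ$ exists. For $w^*\notin\{0,w^\circ\}$, the vector $G^{-1}w^*$ is then uniform on a set of at least $2^n-2$ vectors. So the acceptance probability is at most $L2^{n-a}/(2^n-2)\le2L2^{-a}$.

By the hypothesis and (P1), we conclude that
$$\Pr[\mathcal E]\le2L2^{-a}+q\Delta+\mathrm{negl}(n).$$
Insert this into (6), note that $q2^{a/2}$ is polynomially bounded, and add the cost of simplifying the game. The winning probability is at most
$$q^22^{a/2}\Delta+(2Lq+q^2+q)\,2^{-a/2}+\mathrm{negl}(n),$$
which proves the theorem. □
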